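# Causal inference at the one-dimensional rate from time series with arbitrary measurable dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total causal effect of an intervention in a stationary time series is a function of one variable, and one may hope to estimate it even when the process cannot be learned. Existing guarantees require smoothness in the adjustment variables or convergence rates for nuisance functions. We consider Markovian structural equation models in which each conditional density is smooth in its own argument but depends on its parents in an arbitrary measurable way. Call two variables siblings if they share a parent. If no chain of siblings joins the intervention variable to one of its children, then all its twice differentiable effect curves can be estimated from one trajectory at the optimal rate $n^{-2/5}$, and uniformly valid confidence intervals exist. This holds in every dimension, for every Markovian order, and with instantaneous effects allowed. If such a chain exists, some effect has no uniformly consistent estimator. For a univariate autoregression, the first case occurs exactly when the greatest common divisor of the lags differs from that of their differences. For independent data, the dichotomy holds for each interventional distribution separately.

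## 1 Introduction

Li, Ernest and Bühlmann [14] proposed to describe causal relations in a stationary time series through the total effects

$$
x\mapsto \mathbb E[X_{c_1,t}\mid \mathrm{do}(X_{c_2,t-s}=x)]. \tag{1}
$$

Their thesis is that (1) can be inferred in a model-free way even where the data-generating process is out of reach. For an $l$-dimensional Markovian process of order at most $p$, they showed that marginal integration attains the one-dimensional rate $n^{-2/5}$. The result needs more than $pl$ derivatives of a regression function and a density in the adjustment variables. Under such conditions the regression function can itself be learned at a polynomial rate. We ask whether the thesis survives when the dynamics cannot be learned uniformly at all.

As an example, let $\sigma$ be the logistic function, let $\varepsilon_t$ be independent logistic variables, and consider

$$
X_t=\sigma\big(m(X_{t-j};\,j\in\mathcal L)+\varepsilon_t\big),
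$$

where $m$ is any measurable function bounded by one. The conditional density of $X_t$ at $v$ is $e^m/(v+(1-v)e^m)^2$. It is smooth in $v$ and has no regularity in the past values. We study the class of all models with this property.

For that class, the answer depends on the arithmetic of the lag set. If $\mathcal L=\{1,3\}$ or $\{1,12\}$, twice differentiable effects can be estimated at the rate $n^{-2/5}$ at every horizon. If $\mathcal L=\{1,2\}$, $\{2,3\}$ or $\{1,12,13\}$, uniform consistency is impossible at all long horizons.

The obstruction comes from the fine digits of the variables. Smooth noise makes these digits almost independent of the past. An arbitrary mechanism can nevertheless use them, in a way that no finite sample reveals. Every variable therefore acts as a hidden confounder of its own children. Our main result shows that once this confounding can be removed graphically, the roughness of the mechanisms costs nothing in the rate.

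### 1.1 Related work and our contribution

Marginal integration was introduced to causal inference with independent data in [6]. Doubly robust methods [4, 13] reach the one-dimensional rate when a product of two nuisance errors is small. Higher-order estimators [2] weaken this requirement, and the recent guarantee in [22] asks for an average smoothness of a quarter of the covariate dimension. Semiparametric methods for time series [1, 7, 21] also rely on nuisance rates. None of these conditions is available in our class.

Robins and Ritov [16] showed that adjustment for a continuous confounder cannot be uniformly consistent without restrictions. Shah and Peters [17] proved a related result for conditional independence testing by hiding information in digits. The distinction between identifiability and estimability is discussed in [15].

Our graphical rules are those of Tian and Pearl [19], and our obstruction is the hedge of Shpitser and Pearl [18]. We apply both with siblings in place of confounded pairs. Identification in time series graphs with hidden confounders is studied in [11]. Theorem 2(a) combines the ideas of hidden digits and hedges within a time-homogeneous model.

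The main contribution is Theorem 1, which gives the exact rate and asymptotic normality. Binning the data would leave a bias of the order of the bin width. Moreover, chains of siblings can extend into the infinite past, so our estimator uses order $\log n$ past observations although the process is Markovian. Two results overcome these difficulties.

- The law of a window of length $O(\log n)$, slightly blurred by Gaussian noise, can be learned at an almost parametric rate for arbitrary measurable mechanisms (Proposition 2).
- The error in this blurred law controls the bias for the causal effect almost linearly (Proposition 1).

The first uses an operator representation in the spirit of [10], together with the mechanism behind the superlinear convergence of Krylov methods [20]. The second uses Hermite expansions and the classical forgetting property of filters [3].

## 2 Total effects under arbitrary mechanisms

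### 2.1 The setting

We observe $\mathbf X_1,\dots,\mathbf X_n$ from a stationary process with values in $[0,1]^l$. A *node* is a pair $i=(c,t)$, and we write $X_i=X_{c,t}$ and $t_i=t$. The nodes with a common time form a *slice*.

We are given a time-invariant directed acyclic graph whose edges have lags in $\{0,\dots,p\}$, where $p\ge1$. Nodes are ordered by time, and within a slice by a fixed topological order. Given all earlier variables, $X_i$ has density $f_i(\cdot\mid X_{\mathrm{pa}(i)})$, and $f_i$ depends on $i$ only through its component $c$. Edges may be inactive, so it is enough to know a supergraph of the true graph.

**Assumption 1.** There are constants $\Lambda,L_1,L_2,\dots$ such that:

1. each $f_i(v\mid z)$ is measurable and $\Lambda^{-1}\le f_i\le\Lambda$;
2. each $f_i(\cdot\mid z)$ is infinitely differentiable on $[0,1]$, with $|\partial_v^m f_i(v\mid z)|\le L_m$ for all $m\ge1$, $v$ and $z$.

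Let $\mathcal P$ be the class of these models. By Doeblin's argument, each has a unique stationary law. There is also a $\rho<1$, depending only on $\Lambda,p,l$, such that for all values of the past

$$
\big\|\mathrm{Law}\big((\mathbf X_u)_{u>t+s}\mid(\mathbf X_u)_{u\le t}\big)-\mathrm{Law}\big((\mathbf X_u)_{u>t+s}\big)\big\|_{\mathrm{TV}}\le C\rho^s. \tag{2}
$$

Fix a node $A$ at time $0$, a finite set of nodes $\mathcal Y\not\ni A$ containing a descendant of $A$, and $g\in C^\infty([0,1]^{\mathcal Y})$. The target is

$$
\theta(a)=\mathbb E[g(X_{\mathcal Y})\mid\mathrm{do}(X_A=a)].
$$

The *mean effect* (1) is the case $\mathcal Y=\{Y\}$ and $g(y)=y$. Let $\mathcal P_\alpha\subset\mathcal P$ consist of the models for which $\theta$ has Hölder norm of order $\alpha$ at most $L_0$.

Fix $x\in(0,1)$ and a bounded kernel $K$ on $[-1,1]$ with integral one. Put $K_h=h^{-1}K(\cdot/h)$ and

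$$
\theta_h=\int K_h(a-x)\theta(a)\,da.
$$

### 2.2 Asymptotic result

Two nodes are *siblings* if they share a parent. A set is *sibling-connected* if any two of its nodes are joined by a chain of siblings within the set. The shared parents may lie outside the set. Two sets are *separated* if they are disjoint and have no common parent.

Let $\mathcal A$ consist of $\mathcal Y$ and its ancestors. Let $D\subset\mathcal A\setminus\{A\}$ consist of $\mathcal Y$ and the nodes that have a directed path to $\mathcal Y$ avoiding $A$.

**Definition 1.** The *accessible* sets form the smallest family of subsets of $\mathcal A$ that contains $\mathcal A$ and obeys two rules.

- **(R1)** If $F_1$ and $F_2$ are separated, then $F_1\cup F_2$ is accessible if and only if both $F_1$ and $F_2$ are.
- **(R2)** If $F$ is accessible and $b\in F$ has no child in $F$, then $F\setminus\{b\}$ is accessible.

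The pair $(A,\mathcal Y)$ is *reducible* if there is an accessible $F$ such that $D\subset F$, $A\notin F$ and $\mathcal A\setminus F$ is finite.

**Theorem 1.** *Let $(A,\mathcal Y)$ be reducible, and let $h=n^{-\beta}$ with $0<\beta<1$. The estimator $\hat\theta$ of Section 3 satisfies, for large $n$,*

$$
\sup_{P\in\mathcal P}\mathbb E_P(\hat\theta-\theta_h)^2\le \frac{C}{nh}.
$$

*If $g\ge0$ and $g\not\equiv0$, then $(\hat\theta-\theta_h)/\hat s$ converges in law to $N(0,1)$ uniformly over $\mathcal P$, where $\hat s$ is the standard error in Section 3.*

**Remark 1.** If the moments of $K$ of positive order below $\alpha$ vanish, then $\theta_h-\theta(x)=O(h^\alpha)$ on $\mathcal P_\alpha$. The choice $\beta=1/(2\alpha+1)$ gives the rate $n^{-\alpha/(2\alpha+1)}$, with no logarithmic loss. For $\alpha=2$ this is $n^{-2/5}$. Any larger $\beta$ gives normal confidence intervals for $\theta(x)$ that are asymptotically valid uniformly over $\mathcal P_\alpha$. The sign condition on $g$ can be met by adding a constant.

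**Remark 2.** Assumption 1 and the assumptions in [14] are not nested. We ask for more smoothness of the noise and for none in the conditioning variables.

The proof of Theorem 1 is in Appendix A.

### 2.3 Lower bounds

**Definition 2.** A *hedge* for $(A,\mathcal Y)$ is a pair of finite sibling-connected sets $F'\subset F$ such that $F'\subset D$, $A\in F$, and every node of $F\setminus F'$ has a child in $F$.

**Theorem 2.** *Fix the graph, $A$, $\mathcal Y$ and $\alpha>0$, and let the constants $\Lambda,L_0,L_1,\dots$ be large enough.*

*(a) If there is a hedge, then for some smooth $g$, some $c>0$ and all $n$,*

$$
\inf_{T}\sup_{P\in\mathcal P_\alpha}\mathbb E_P|T-\theta(x)|\ge c,
$$

*where the infimum is over all estimators. If $\mathcal Y$ is a single node, this holds for the mean effect.*

*(b) For every mean effect, the same minimax risk is at least $c\,n^{-\alpha/(2\alpha+1)}$.*

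*Proof.* (a) Let every node of $F\setminus F'$ select one child in $F$, and let $\pi(i)$ be the set of nodes that select $i$. From every node of $F'$, choose a directed path that avoids $A$ and stops on first reaching $\mathcal Y$. Choose these paths so that they stay together once they meet. Let $R$ be the set of their nodes, let $\pi'(i)$ be the set of immediate predecessors of $i$ on them, and fix $Y\in R\cap\mathcal Y$.

*Phases.* Write $\mathbb T=\mathbb R/2\pi\mathbb Z$. There are a smooth map

$$
\Gamma=\big((\gamma_i)_{i\in F},(\zeta_i)_{i\in R}\big):[0,1]\to\mathbb T^{|F|+|R|}
$$

and a smooth positive density $f_0$ on $[0,1]$ such that

$$
\int\Psi(\Gamma(v))f_0(v)\,dv=\int\Psi,\qquad
\int v\,\Psi(\Gamma(v))f_0(v)\,dv=\int\Big(\frac12+\frac{\cos\zeta_Y}{12}\Big)\Psi \tag{3}
$$

for all trigonometric polynomials $\Psi$ of degree at most three in each argument. The right-hand integrals are over the uniform law on the torus.

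To see this, note that the right-hand sides are moments of the positive density $1+(v-\frac12)\cos\zeta_Y$ on $[0,1]\times\mathbb T^{|F|+|R|}$. In a real basis of the nonconstant moment functions, their vector is interior to the convex hull of the range of those functions. It stays interior when the functions are restricted to a sufficiently dense smooth curve $v\mapsto(v,\Gamma(v))$. Every such interior point is the mean of a member of the associated exponential family [9, Theorem 3.6]. This member is $f_0$.

*Two models.* Take an oriented spanning tree of the sibling relation on $F$. For each edge $e$, choose a common parent $w_e$ of its ends and a measurable function $u_e:[0,1]\to\mathbb T$. Put

$$
\lambda_i=\sum_{e\text{ into }i}u_e(X_{w_e})-\sum_{e\text{ out of }i}u_e(X_{w_e}).
$$

This is a function of the parents of $i$. Define $\lambda_i'$ in the same way from a tree on $F'$. Choose $\epsilon\le\frac12$ with $(\epsilon/2)^{|F'|}=4^{-|F|}$, and attach the following factors to node $i$:

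$$
\begin{aligned}
&\text{model 1, }i\in F:&&1+\tfrac12\cos\Big(\gamma_i(X_i)-\sum_{j\in\pi(i)}\gamma_j(X_j)-\lambda_i\Big),\\
&\text{model 2, }i\in F':&&1+\epsilon\cos\big(\gamma_i(X_i)-\lambda_i'\big),\\
&\text{both models, }i\in R:&&1+\tfrac12\cos\Big(\zeta_i(X_i)-1_{\{i\in F'\}}\gamma_i(X_i)-\sum_{j\in\pi'(i)}\zeta_j(X_j)\Big).
\end{aligned}
$$

Make a time-shifted copy of this collection for every integer shift. Define the conditional density of a node as $f_0$ times all the factors attached to it. Different copies use different phases at a given node. By (3), these are therefore densities, and they define time-homogeneous models in $\mathcal P$.

Also by (3), in the moments used below the cosine arguments at a node behave, given the past, like independent angles. Their first Fourier coefficient is $1/4$, or $\epsilon/2$ for the second type of factor.

Take $g=\cos\sum_{y\in R\cap\mathcal Y}\zeta_y(X_y)$. If $\mathcal Y=\{Y\}$, the mean effect equals $\frac12+\theta/12$ by (3), so it suffices to treat this $g$.

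Integrate $\exp(\mathrm i\sum_y\zeta_y(X_y))$ under the intervention, from the last node backwards. In model 2, each $u_e(X_{w_e})$ cancels before $X_{w_e}$ is integrated, and we get

$$
\theta\equiv4^{-|R|-|F|}.
$$

In model 1, let $F_A$ consist of $A$ and the nodes whose chain of selected children passes through $A$. Only the $\lambda_i$ with $i\in F\setminus F_A$ appear in the integration. If $w_e\ge A$, both ends of $e$ lie in $F\setminus F_A$, so $u_e$ cancels. Integrating out all nodes after $A$ thus gives $\theta(a)=\mathrm{Re}(ze^{\mathrm i\gamma_A(a)})$, where $|z|\le1$ does not depend on $a$. Both models belong to $\mathcal P_\alpha$ for every choice of the $u_e$.

*Indistinguishability.* Let the $u_e$ be constant on $N$ equal intervals, with independent uniform values. Fix $n$. Start the process at time $-s$, retaining only the copies that lie entirely after $-s$. By (2), this changes the law of the data and the effect by $O(\rho^s)$.

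Now generate the variables in order, drawing the values of the $u_e$ on an interval at its first visit. Two variables fall in the same interval with probability $O((n+s)^2/N)$. Up to this error, with or without the intervention, we may replace all the $u_e(X_j)$ by independent uniform variables.

After this replacement, $(\lambda_i)_{i\in F}$ is uniform on the subgroup of $\mathbb T^F$ with sum zero. The same holds for $\lambda'$ on $F'$, and different copies are independent. Average the product of the $\gamma$-factors of one copy. In both models the result is

$$
1+2\cdot4^{-|F|}\cos\sum_{i\in F'}\gamma_i(X_i).
$$

A copy of $F$ extends beyond time $n$ exactly when the corresponding copy of $F'$ does, and in that case both averages equal one. Hence the two laws of the data coincide.

Completing the backward integration in model 1 now gives a constant times

$$
\mathbb E\cos\Big(\gamma_A(a)+\sum_{i\in F\setminus F_A}\lambda_i\Big)=0,
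$$

because $F\setminus F_A$ is a nonempty proper subset of $F$.

Let $N\to\infty$ and then $s\to\infty$. The prior means of any estimator with values in $[-1,1]$ become equal in the two models, while those of $\theta(x)$ differ by $4^{-|R|-|F|}$. This proves (a).

(b) Let $R$ be a directed path from a child $j$ of $A$ to $Y$. Use only the $\zeta$-factors, with $F=F'=\emptyset$. Replace the factor at $j$ either by $1$ or by

$$
1+\tfrac12h^\alpha\chi\big((X_A-x)/h\big)\cos\zeta_j(X_j),
$$

where $0\le\chi\le1$ is a smooth bump with $\chi(0)=1$. The two mean effects are $\frac12$ and $\frac12+ch^\alpha\chi((a-x)/h)$, with $c>0$. The Kullback–Leibler divergence between the laws of the data is at most $C(1+nh^{2\alpha+1})$. Take $h=n^{-1/(2\alpha+1)}$ and apply the two-point bound [12, Theorem 2.2]. ∎

### 2.4 The dichotomy

**Theorem 3.** *(a) If no chain of siblings joins $A$ to one of its children, then $(A,\mathcal Y)$ is reducible for every $\mathcal Y$. Otherwise $(A,\mathcal Y)$ has a hedge for some $\mathcal Y$.*

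*(b) If $\mathcal A$ is finite, then $(A,\mathcal Y)$ is reducible or has a hedge. This applies in particular to independent data, where all edges have lag zero.*

In both situations, uniform consistency for all the effects concerned already implies the optimal one-dimensional rate.

*Proof.* (a) Let $S$ be the sibling component of $A$ in $\mathcal A$. If $S$ contains no child of $A$, split $\mathcal A$ into $S$ and $\mathcal A\setminus S$ by (R1). Remove $A$ from $S$ by (R2), and merge the two sets by (R1). Thus $\mathcal A\setminus\{A\}$ is accessible.

Conversely, let $A,i_1,\dots,i_r$ be a chain of distinct siblings ending in a child of $A$. Then $F'=\{i_1,\dots,i_r\}$ and $F=F'\cup\{A\}$ form a hedge whenever $F'\subset D$. This holds for $\mathcal Y=F'$.

(b) For each sibling component $F'$ of $D$, take a minimal accessible $F\supset F'$. By minimality, $F$ is sibling-connected and every node of $F\setminus F'$ has a child in $F$.

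If $F=F'$ for every component, then $D$ is accessible by (R1). Otherwise some $F$ is strictly larger than $F'$, and so contains a node outside $D$. This node has a directed path within $F$ to $F'$, and that path must contain $A$. Hence $(F',F)$ is a hedge. ∎

## 3 The estimator

Write $V_i=\sigma^{-1}(X_i)$. Let $\delta=n^{-\eta}$ for a small constant $\eta\in(0,1)$. Let $w$ be the smallest multiple of $p$ with $\rho^w\le n^{-4}$, where $\rho=\rho(\Lambda,p,l)<1$ is large enough for (2) and Lemma 2. Note that $w=O(\log n)$ does not depend on $\eta$.

Let $\nu_P$ be the density of $w$ consecutive slices of $V$ after independent $N(0,\delta^2)$ noise has been added to each coordinate. Put

$$
\Delta(P,P')=n^{-1}+\|\nu_P-\nu_{P'}\|_1.
$$

**Proposition 1.** *Let $(A,\mathcal Y)$ be reducible. There is a set $\mathcal W\subset\mathcal A$ contained in $O(\log n)$ consecutive slices, and for each $P'\in\mathcal P$ a function $W_{P'}$ on $\mathbb R^{\mathcal W}$ with $|W_{P'}|\le C$, such that for large $n$ and all $P,P'\in\mathcal P$*

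$$
\big|\mathbb E_P[K_h(X_A-x)W_{P'}(V_{\mathcal W})]-\theta_h(P)\big|\le C\delta^{-1}(\log n)\,\Delta(P,P').
$$

*The function $W_{P'}$ does not depend on $K$. The bound holds for every bounded measurable $K$ supported in $[-1,1]$.*

**Proposition 2.** *There is a constant $C_*$, independent of $\eta$, such that for large $n$ the set $\{\nu_P:P\in\mathcal P\}$ contains a $1/n$-net in $L^1$ with at most $\exp(n^{C_*\sqrt\eta})$ elements.*

**Algorithm 1.** Choose $\eta$ with $2\eta+C_*\sqrt\eta<\beta$.

1. Cut the first third of the data into blocks of length $w$ separated by gaps of length $w$. Let $\hat\nu$ be the empirical law of the blocks of $V$, convolved with $N(0,\delta^2I)$.
2. Choose $\hat P$ from the net to minimise $\max_S|\nu_{\hat P}(S)-\hat\nu(S)|$. Here $S$ ranges over the sets $\{\nu_{P_1}>\nu_{P_2}\}$ with $P_1,P_2$ in the net.
3. For each of the $n'\asymp n$ shifts $t$ such that $\mathcal W+t$ lies in the last third of the data, compute $\xi_t=K_h(X_{A+t}-x)W_{\hat P}(V_{\mathcal W+t})$.
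4. Return $\hat\theta=\frac1{n'}\sum_t\xi_t$ and $\hat s=\frac1{n'}(\sum_t\xi_t^2)^{1/2}$.

The mechanisms of $\hat P$ need not be close to the true ones. Only its blurred law has to be accurate.

## 4 Examples

Suppose that all edges have odd lags. Then the times of two siblings have the same parity, while those of a parent and its child do not. Theorem 1 therefore applies to all effects, in any dimension and with no further knowledge of the graph. This covers every first-order process in $\mathcal P$ without instantaneous effects.

Two standard families admit an arithmetic criterion. We use the convention $\gcd\{0\}=0$.

**Corollary 1.** *(a) Let $l=1$, with lag set $\mathcal L$. If*

$$
\gcd\{j-j':j,j'\in\mathcal L\}\ne\gcd\mathcal L,
$$

*then all pairs are reducible. Otherwise, the mean effect has a hedge at every sufficiently large horizon divisible by $\gcd\mathcal L$.*

*(b) Let $l\ge2$. Suppose that every component has an edge of lag one to itself and that the graph of components is strongly connected. Give each edge of that graph the weight "lag minus one", with the sign reversed when it is traversed backwards. Let $d$ be the greatest common divisor of the weights of all closed walks. If $d\ne1$, all pairs are reducible. If $d=1$, all mean effects at sufficiently large horizons have a hedge.*

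*Proof.* In (a), the sibling component of time $0$ is the group generated by the differences of the lags. It contains a lag exactly when the two greatest common divisors agree.

In (b), every child of $(c,t)$ equals or is a sibling of $(c,t+1)$. Hence $(c,0)$ is joined to $(c,t)$ exactly when $t\in d\mathbb Z$. It is joined to one of its children exactly when $d=1$.

In the negative cases every node has at least two children, so it has a directed path to a positive time that avoids $A$. From there, the nodes of the sibling chain reach every sufficiently late target of the stated form. The chain therefore lies in $D\cup\{A\}$, and the proof of Theorem 3(a) applies. ∎

Among the lag sets simulated in [14], $\{2,6,10\}$ and $\{1,4\}$ fall on the positive side, and $\{1,4,6,10\}$ falls on the negative side.

## 5 Conclusions

With smooth noise, total effects can be estimated at the one-dimensional rate under arbitrary measurable dynamics. For a given intervention, the sibling structure decides between this rate for all effects and the failure of uniform consistency for some effect.

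Three limitations remain. Algorithm 1 searches a very large net and is not a practical procedure. The dimension, order and horizon are fixed, and the constants grow with them. Finally, we do not classify individual pairs $(A,\mathcal Y)$ with infinitely many ancestors that are not reducible and have no hedge.

## Appendix A. Proof of Theorem 1

Throughout, $n$ is large. Constants may depend on all fixed quantities, including $\eta$ unless stated otherwise. They never depend on $n$ or on the models.

*Sketch of the proof.* For separated sets, the product of the mechanisms has two factors, and in every coordinate at least one of them is smooth. Gaussian blurring therefore almost commutes with their multiplication. The error can be expressed, to any polynomial accuracy, through derivatives of the blurred factors. It is a contraction in those factors, so they can be recovered stably. A duality argument then gives $W_{P'}$. Separately, the blurred law is a product of Hilbert–Schmidt operators, and this product can be compressed to a space of small dimension.

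*Proof of Theorem 1 from Propositions 1 and 2.* The minimum distance inequality [5, Theorem 6.3] gives

$$
\|\nu_{\hat P}-\nu_P\|_1\le 3/n+4\max_S|\hat\nu(S)-\nu_P(S)|.
$$

By (2), the blocks in step 1 are within $O(n^{-3})$ in total variation of independent blocks. Hoeffding's inequality and a union bound yield

$$
\mathbb E\,\Delta(P,\hat P)^2\le Cw\,n^{C_*\sqrt\eta-1}.
$$

Again by (2), and since $|\xi_t|\le C/h$, we may treat the last third of the data as independent of $\hat P$. By Proposition 1 and the choice of $\eta$, the conditional bias of $\hat\theta$ has mean square $o(1/(nh))$.

Condition on $\hat P$. The one- and two-dimensional marginal densities of $X$ are bounded. Hence $\mathbb E\xi_t^2\le C/h$, and $|\mathrm{Cov}(\xi_s,\xi_t)|\le C$ for $s\ne t$. By (2), the covariance is $O(n^{-2})$ once $|s-t|>C\log n$. For every set $I$ of shifts, therefore,

$$
\mathrm{Var}\sum_{t\in I}\xi_t=|I|\big(\mathbb E\xi_t^2+O(\log n)\big). \tag{4}
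$$

This proves the risk bound.

Now let $g\ge0$ and $g\not\equiv0$. Then $\theta\ge c>0$ on $\mathcal P$. Apply Proposition 1 to $|K|$. With probability tending to one, it gives $\mathbb E|\xi_t|\ge c/2$. Since $\xi_t\ne0$ with probability $O(h)$, Cauchy–Schwarz gives $\mathbb E\xi_t^2\asymp1/h$.

Divide the shifts into blocks of length $\lceil\log^2n\rceil$, separated by gaps of length $C\log n$. The gaps are negligible by (4). The block sums are within $o(1)$ in total variation of independent variables, each bounded by $Ch^{-1}\log^2n$. The Berry–Esseen error is thus $O(\log^2n/\sqrt{nh})$.

Finally, the average of the $\xi_t^2$ has variance $O(\log n/(nh^3))=o(h^{-2})$, so $\hat s$ is consistent in ratio. All these bounds are uniform over $\mathcal P$. ∎

### A.1 Proof of Proposition 1

**Notation.** Let $\phi=\sigma'$ be the logistic density. From now on, $f_i$ denotes the conditional density of $V_i$. Then

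$$
\Lambda^{-1}\le f_i/\phi\le\Lambda,\qquad|\partial^m_{v_i}f_i|\le C_mf_i,\qquad\phi(v+u)\le e^{|u|}\phi(v). \tag{5}
$$

Fix a finite derivation of the set in Definition 1. Let $k=Nw$, with a constant $N\ge3$ chosen below, and let $\mathcal W=\{i\in\mathcal A:t_i>-k\}$. All sets of nodes are intersected with $\mathcal W$.

For a set $F$, put $Q_F=\prod_{i\in F}f_i$, with parents outside $\mathcal W$ frozen at zero. Each variable occurs in a bounded number of factors. Thus, for $u$ supported on a set $J$,

$$
Q_F(v+u)\le C^{|J|}e^{\|u\|_1}Q_F(v). \tag{6}
$$

Let $U$ be standard Gaussian on $\mathbb R^{\mathcal W}$, and write $\widetilde\Phi(v)=\mathbb E\Phi(v+\delta U)$. Let $\mu=\mu_P$ be the stationary density of $V_{\mathcal W}+\delta U$. It is a mixture of the $\widetilde Q_{\mathcal A}$ over the frozen values. So it satisfies (6), and the conditional density of any one coordinate given the others is within constant factors of $\phi$.

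Primes refer to $P'$. We write $\Delta=\Delta(P,P')$, and $\|\cdot\|$ for the norm of $L^1(\mu)$.

Put $G(v)=\delta K_h(\sigma(v_A)-x)$, so that $|G|\le n$. Define

$$
q_j^F=\log\frac{\widetilde Q_{F\cap\{i\le j\}}}{\phi(v_j)\,\widetilde Q_{F\cap\{i<j\}}}\quad(j\in F),\qquad
H_F=\frac{\widetilde{GQ_F}}{\widetilde Q_F}.
$$

The function $q_j^F$ depends only on the coordinates up to $j$.

For a multi-index $m$, let $|m|_F=\sum_{i\in\mathrm{pa}(F)}m_i$. Call $\Phi$ *$F$-regular* if $\|\partial^m\Phi\|_\infty\le C_m\delta^{-|m|_F}$ for all $m$, including $m=0$. By Lemma 1, $q_j^F$ is $F$-regular, and so is $H_F$ when $A\in\mathrm{pa}(F)$. For separated sets we have the basic inequality

$$
|m|_{F_1}+|m|_{F_2}\le|m|. \tag{7}
$$

Consider a family of linear operators $\mathcal T=\mathcal T_P$ on bounded measurable functions that does not depend on $K$. Call it *stable* if two conditions hold. First, the operators are uniformly bounded in the supremum norm and in the norm of $L^1(\mu_{P''})$ for every $P''\in\mathcal P$. Second,

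$$
\|(\mathcal T-\mathcal T')H\|\le C\Delta\|H\|_\infty.
$$

Compositions of stable operators are stable. If $\mathcal S$ is stable and $\mathcal S-I$ has norm at most $1/2$ in all the norms above, then $\mathcal S^{-1}$ is stable. This follows from the Neumann series and the identity $\mathcal S^{-1}-\mathcal S'^{-1}=\mathcal S^{-1}(\mathcal S'-\mathcal S)\mathcal S'^{-1}$.

We prove two statements for every set $F$ in the derivation, by induction.

- **(S1)** For a constant $a_F\ge1$ independent of $N$, we have $\|q_j^F-(q_j^F)'\|\le C\Delta$ for all $j\in F$ with $t_j>-k+a_Fw$.
- **(S2)** If $F$ contains all children of $A$ in $\mathcal A$, then $H_F=\mathcal T_FH_{\mathcal A}+O(1/n)$ uniformly, with $\mathcal T_F$ stable.

We take $N>1+\max_Fa_F$, so that (S1) covers all times after $-w$.

**Step 1: the set $\mathcal A$.** Statement (S2) is trivial. For $t_j>-k+w$, let

$$
J_j=\{i\in\mathcal W:i<j,\ t_i>t_j-w\}.
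$$

By Lemma 2, the three functions

$$
e^{q_j^{\mathcal A}},\qquad\mu(v_j\mid v_{<j})/\phi(v_j),\qquad\mu(v_j\mid v_{J_j})/\phi(v_j)
$$

agree up to $O(n^{-2})$. They are bounded above and away from zero.

The mean $L^1$ distance between two conditional densities is at most twice the $L^1$ distance between the joint densities. Since $J_j\cup\{j\}$ lies in $w$ slices, (S1) follows with $a_{\mathcal A}=1$. Treating the first $w$ slices together and then summing over the remaining nodes, we also get

$$
\|\mu-\mu'\|_1\le Ck\Delta. \tag{8}
$$

**Step 2: rule (R1), statement (S1).** Let $E_1,E_2$ be separated and $|J|\le lw$. Define

$$
B[H]=\sum_{\substack{m\in\mathbb N_0^J\\1\le|m|\le2M}}\frac{\delta^{2|m|}}{m!}\,
\frac{\partial^m\widetilde Q_{E_1}}{\widetilde Q_{E_1}}\,
\frac{\partial^m(H\widetilde Q_{E_2})}{\widetilde Q_{E_2}}, \tag{9}
$$

where $M$ is the constant from Lemma 3.

Let $F=F_1\cup F_2$ with $F_1,F_2$ separated, and write $q_j=q_j^{F_r}$ for $j\in F_r$. Let $B_j^+$ be $B[1]$ with $J=J_j$ and $E_r=F_r\cap\{i\le j\}$. Define $B_j^-$ in the same way with $E_r=F_r\cap\{i<j\}$. For $t_j>-k+w$, Lemmas 2 and 3 give

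$$
q_j^F=q_j+\log(1+B_j^+)-\log(1+B_j^-)+O(n^{-2}). \tag{10}
$$

We have $\log\widetilde Q_{E_r}=\sum_{i\in E_r}(q_i+\log\phi(v_i))$. A derivative in a coordinate of $J_j$ annihilates every $q_i$ with $i$ before $J_j$. Hence $B_j^\pm$ is a sum of $(\log n)^{O(1)}$ monomials in derivatives of $\log\phi$ and of the $q_i$ with $i\in J_j\cup\{j\}$.

A monomial of index $m$ carries the factor $\delta^{2|m|}$, and its derivatives add up to $m$ on each of the two sides. By regularity and (7), it is $O(\delta^{|m|})$.

To compare this monomial under $P$ and $P'$, replace one factor at a time and apply Lemma 4 to the differenced factor. This costs at most an additional $\delta^{-|m|/4}$. Summing, and using $(\log n)^{O(1)}\delta^{3/4}=o(\delta^{1/2})$, we obtain $\|B_j^\pm\|_\infty\le\delta^{1/2}$ and

$$
\big\|\big(q_j^F-(q_j^F)'\big)-(q_j-q_j')\big\|\le\delta^{1/2}\max_{i\in F\cap(J_j\cup\{j\})}\|q_i-q_i'\|+C/n. \tag{11}
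$$

If (S1) holds for $F_1$ and $F_2$, then (11) gives it for $F$.

Conversely, suppose that (S1) holds for $F$. Put

$$
e(a)=\max\{\|q_j-q_j'\|:j\in F,\ t_j>-k+aw\}.
$$

Then $e(a)\le C$ for all $a$, and (11) gives

$$
e(a)\le C\Delta+\delta^{1/2}e(a-1)\qquad(a\ge a_F).
$$

After $\lceil2/\eta\rceil$ iterations we have $e(a_F+\lceil2/\eta\rceil)\le C\Delta$. This is (S1) for $F_1$ and $F_2$.

**Step 3: rule (R1), statement (S2).** If $F$ contains the children of $A$, then by separation they lie in one part, say $F_2$. Use (9) with $E_r=F_r$, and let $J$ consist of the last $w$ slices of $\mathcal W$. Lemmas 2 and 3 give

$$
H_F=\frac{H_{F_2}+B[H_{F_2}]}{1+B[1]}+O(n^{-2}).
$$

Expand $B[H]$ by the Leibniz rule. Replace every derivative $\partial^mH$ of positive order by the operator $\partial_\delta^mH$ that Lemma 4 provides for $F_2$. The fraction then defines a linear operator $\mathcal S$, and

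$$
H_F=\mathcal SH_{F_2}+O(1/n).
$$

By the count in Step 2, each term of index $m$ has operator norm $O(\delta^{3|m|/4})$, in the supremum norm and in every $L^1(\mu_{P''})$. Hence $\mathcal S-I$ has norm at most $\delta^{1/2}$.

Differencing a coefficient costs another factor $\delta^{-|m|/4}$. By (S1), each term therefore changes between $P$ and $P'$ by at most $C\delta^{|m|/2}\Delta\|H\|_\infty$ in $L^1(\mu)$. Thus $\mathcal S$ and $\mathcal S^{-1}$ are stable, which gives (S2) in both directions.

**Step 4: rule (R2).** Let $b\in F$ have no child in $F$, and put $F^-=F\setminus\{b\}$. For $j<b$ we have $q_j^{F^-}=q_j^F$. For $j\ge b$, put

$$
\Pi_j=\exp\sum_{i\in F,\ b\le i\le j}q_i^F,\qquad I_b\Phi=\int\Phi(v)\phi(v_b)\,dv_b.
$$

The sum has a bounded number of terms. The operator $I_b$ is bounded on every $L^1(\mu_{P''})$, because the conditional density of $v_b$ is comparable to $\phi$. Integration over $v_b$ removes the factor $f_b$ and commutes with blurring. Hence

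$$
\exp\sum_{i\in F^-,\ b<i\le j}q_i^{F^-}=I_b\Pi_j,
$$

which gives (S1).

If $F^-$ contains the children of $A$, then $b\ne A$. With $\Pi$ the last of the $\Pi_j$, we have $H_{F^-}=I_b(\Pi H_F)/I_b\Pi$. This is a stable operator applied to $H_F$, which gives (S2). The induction is complete.

**Step 5: the effect.** Let $F$ be the set in Definition 1. It contains the children of $A$ in $\mathcal A$, because they belong to $D$. Put

$$
\phi_*=\prod_{i\in\mathcal A\setminus F}\phi(v_i),\qquad g_*=g(\sigma(v_{\mathcal Y}))\,\phi_*.
$$

Under the density $\phi_*Q_F$, the variable $X_A$ is exogenous and uniform, and the nodes of $D$ keep their mechanisms. Since $\mathrm{pa}(D)\subset D\cup\{A\}$, it follows from (2) that

$$
\delta\theta_h=\int g_*GQ_F\,dv+O(1/n).
$$

The function $g_*$ involves a bounded number of coordinates, and $|\partial^mg_*|\le C_m\phi_*$. For a large constant $M'$, let

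$$
g_\delta=\sum_{r<M'}\frac{(-\delta^2\nabla^2/2)^r}{r!}\,g_*.
$$

Then $|g_\delta|\le C\phi_*$, and Taylor expansion gives $|\widetilde g_\delta-g_*|\le\phi_*/n$. Moving the blurring from $g_\delta$ to $GQ_F$, we obtain

$$
\delta\theta_h=\int\omega H_F\,\widetilde Q_{\mathcal A}\,dv+O(1/n),\qquad
\omega=\frac{g_\delta}{\phi_*}\exp\Big(\sum_{j\in F}q_j^F-\sum_{j\in\mathcal A}q_j^{\mathcal A}\Big).
$$

All terms before the first node outside $F$ cancel, so only a bounded number remain. By (S1), multiplication by $\omega$ is stable.

By Lemma 2, changing the coordinates before time $-2w$ changes $\omega H_F$ by $O(1/n)$. By (2), we may therefore replace $\widetilde Q_{\mathcal A}$ by $\mu$ in the integral. Lemma 2 also shows that

$$
r(v):=\mathbb E_P[G(V)\mid V_{\mathcal W}+\delta U=v]=H_{\mathcal A}(v)+O(n^{-2}).
$$

In particular $r$ is bounded. Together with (S2), this gives a stable operator $\mathcal T$ such that

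$$
\delta\theta_h=\int\mathcal Tr\,d\mu+O(1/n). \tag{12}
$$

**Step 6: duality.** The functional $H\mapsto\int\mathcal T'H\,d\mu'$ is bounded in the norm of $L^1(\mu')$. Hence it equals $\int W^0H\,d\mu'$ for a function $W^0$ with $|W^0|\le C$, which depends on $P'$ but not on $P$. Set $W_{P'}=\widetilde{W^0}$. Using (8) twice, and then stability,

$$
\begin{aligned}
\mathbb E_P[G\,W_{P'}]=\int W^0r\,d\mu
&=\int\mathcal T'r\,d\mu'+O(k\Delta)\\
&=\int\mathcal Tr\,d\mu+O(k\Delta).
\end{aligned}
$$

Apply (12) and divide by $\delta$. ∎

### A.2 Proof of Proposition 2

Group the $w$ slices into $s=w/p$ blocks, each a vector in $\mathbb R^d$ with $d=pl$. These blocks form a Markov chain. Let $\phi_d$ be the product logistic density and put $\lambda=\Lambda^d$. The stationary and transition densities have the forms $\pi(z)\phi_d(z)$ and $T(z,z')\phi_d(z)$, with $0\le\pi,T\le\lambda$.

Let $\kappa$ be the density of $N(0,\delta^2I_d)$. Define unit vectors in $L^2(\mathbb R^d)$ by

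$$
\psi_y(z)=\big(\kappa(y-z)\phi_d(z)/\widetilde\phi_d(y)\big)^{1/2}.
$$

Let $M(y,y')$ be the operator with kernel $\psi_y(z)T(z,z')\psi_{y'}(z')$. Its norm is at most $\lambda$, and

$$
\frac{\nu_P(y_1,\dots,y_s)}{\prod_t\widetilde\phi_d(y_t)}
=\big\langle\psi_{y_s},\,M(y_s,y_{s-1})\cdots M(y_2,y_1)(\pi\psi_{y_1})\big\rangle. \tag{13}
$$

Fix $C_1$, independent of $\eta$, with $(s+1)(2\lambda)^sn^{-C_1}\le n^{-2}$. We approximate (13) on the set where all $y_t$ lie in $\Omega=[-2\log n,2\log n]^d$. The complement of this set has $\nu_P$-mass $O(wn^{-2})$.

*Finitely many operators.* The derivatives of order $m$ of $y\mapsto\kappa(y-\cdot)^{1/2}$ have $L^2$ norm $O(\delta^{-m})$. Moreover, $\widetilde\phi_d\ge cn^{-2d}$ on $\Omega$. Take Taylor polynomials of large fixed degree on a grid of spacing $\delta^2$, and multiply their coefficients by $\phi_d^{1/2}$. These functions span a space of dimension $d_0\le\delta^{-3d}$ that is within $n^{-C_1}$ of every $\psi_y$ with $y\in\Omega$. The space does not depend on $P$.

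Let $e_1,\dots,e_{d_0}$ be an orthonormal basis of it. Replace every $\psi_y$ in (13) by its projection $\sum_ac_a(y)e_a$. This changes (13) by $O(n^{-2})$. The operators become

$$
M_t=\sum_{a,b}c_a(y_t)c_b(y_{t-1})M_{ab},
$$

where $M_{ab}$ has kernel $e_a(z)T(z,z')e_b(z')$. We still have $\|M_t\|\le\lambda$, and each $M_{ab}$ has Hilbert–Schmidt norm at most $\lambda$.

*Compression.* Put $r=\lceil\lambda^2d_0^2n^{2\sqrt\eta}\rceil$. Let $E_0$ be spanned by the $\pi e_a$ and by the first $r$ left singular vectors of every $M_{ab}$. Let $\Pi_0$ be the orthogonal projection onto $E_0$. Then $\|(I-\Pi_0)M_{ab}\|\le\lambda/\sqrt r$, and so

$$
\|(I-\Pi_0)M_t\|\le d_0\lambda/\sqrt r\le n^{-\sqrt\eta}.
$$

Define $E_{i+1}=E_i+\sum_{a,b}M_{ab}E_i$. Let $z_1=\sum_ac_a(y_1)\pi e_a\in E_0$ and $z_t=M_tz_{t-1}$. We have

$$
z_t=\Pi_0z_t+(I-\Pi_0)M_tz_{t-1},
$$

and $(I-\Pi_0)M_t$ maps $E_i$ into $E_{i+1}$. Therefore

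$$
\mathrm{dist}(z_t,E_{i+1})\le n^{-\sqrt\eta}\,\mathrm{dist}(z_{t-1},E_i).
$$

With $j=\lceil C_1/\sqrt\eta\rceil$, it follows that $\mathrm{dist}(z_t,E_j)\le\lambda^tn^{-C_1}$ for every $t$. Let $\Pi$ be the orthogonal projection onto $E_j$. By telescoping, replacing every $M_t$ by $\Pi M_t\Pi$ changes (13) by at most $s\lambda^sn^{-C_1}\le n^{-2}$. Moreover,

$$
\dim E_j\le(d_0^2+1)^j(d_0+d_0^2r)\le n^{C_2\sqrt\eta}
$$

for large $n$, with $C_2$ independent of $\eta$.

*Counting.* The compressed expression is determined by the coordinates of $\Pi M_{ab}\Pi$, $\Pi e_a$ and $\pi e_a$ in an orthonormal basis of $E_j$. There are at most $3d_0^2n^{2C_2\sqrt\eta}$ coordinates, each bounded by $\lambda$. Rounding them to multiples of a sufficiently high fixed power of $1/n$ changes the expression by $O(n^{-2})$.

Two models with the same rounded coordinates therefore satisfy $\|\nu_P-\nu_{P'}\|_1\le1/n$. Choosing one model for each value of the rounded coordinates that occurs gives the required net. ∎

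### A.3 Lemmata

We use the notation of Section A.1.

**Lemma 1.** *For every set $F$ and every $m$, we have $|\partial^m\widetilde Q_F|\le C_m\delta^{-|m|_F}\widetilde Q_F$. If $A\in\mathrm{pa}(F)$, the same bound holds for $|\partial^m\widetilde{GQ_F}|$. Consequently, $q_j^F$ is $F$-regular, and so is $H_F$ when $A\in\mathrm{pa}(F)$.*

*Proof.* A coordinate outside $\mathrm{pa}(F)$ enters $Q_F$ at most through its own density. By (5), derivatives of $Q_F$ in such coordinates are bounded by $C_mQ_F$.

Put the remaining derivatives on the Gaussian density. This produces $\delta^{-|m|_F}$ times a fixed polynomial in $U_J$, where $J=\mathrm{supp}(m)\cup\{A\}$. By (6), $Q_F(v+\delta U)$ is within a factor $C_me^{\|U_J\|_1}$ of its value at $U_J=0$. Integration gives the first bound.

For the second bound, integrate over $U_A$ first. The factor $\delta$ in $G$ cancels the Jacobian, and $\int|K_h(\sigma(a)-x)|\,da\le C$.

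Finally, $e^{q_j^F}$ is a weighted average of values of $f_j(v_j+\delta U_j\mid\cdot)/\phi(v_j)$, with weights not depending on $U_j$. It is bounded above and away from zero by (5). Regularity now follows from the chain rule. ∎

For a set $J$, write

$$
\langle\Phi_1,\Phi_2\rangle_J(v)=\mathbb E[\Phi_1(v+\delta U)\Phi_2(v+\delta U^*)],
$$

where $U^*$ equals $U$ on $J$ and is an independent standard Gaussian elsewhere.

**Lemma 2.** *Let $t\ge-k+w$, and let $\mathcal U$ be an initial segment of $\mathcal W$ with times at most $t$. Put $J=\{i\in\mathcal U:t_i>t-w\}$. Let $\Phi$ be a bounded function of the coordinates in $\mathcal U$ whose times are within a fixed distance of $t$. For a disjoint union $E=E_1\cup E_2\subset\mathcal U$, the ratios*

$$
\frac{\widetilde{\Phi Q_E}}{\widetilde Q_E}\qquad\text{and}\qquad
\frac{\langle Q_{E_1},\Phi Q_{E_2}\rangle_J}{\langle Q_{E_1},Q_{E_2}\rangle_J}
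$$

*differ by at most $C\rho^w\|\Phi\|_\infty$. They change by at most this amount when $v$ is altered outside $J$. If $E=\mathcal U$, they are also within this distance of the stationary conditional mean of $\Phi(V)$ given $V+\delta U=v$ on $\mathcal U$, and of that given $V+\delta U=v$ on $J$.*

We apply this lemma with $\Phi=G$, and with $\Phi(z)=\mathbb Ef_j(v_j+\delta U_j\mid z_{\mathrm{pa}(j)})/\phi(v_j)$ and $\mathcal U=\{i<j\}$.

*Proof.* Let $J^-$ consist of the nodes of $J$ with times at most $t-w+p$. Each quantity is the mean of $\Phi(Z)$ under some law of $Z_J$. In every case, the conditional density of $Z_{J\setminus J^-}$ given $Z_{J^-}$ is proportional to

$$
\prod_{i\in J\setminus J^-}e^{-(z_i-v_i)^2/(2\delta^2)}\prod_{i\in E\cap(J\setminus J^-)}f_i(z_i\mid z_{\mathrm{pa}(i)}).
$$

Only the law of $Z_{J^-}$ differs between the cases.

Group the slices into blocks of length $p$. Relative to a product measure, this density is a product of functions of two consecutive blocks, each with values in $[\Lambda^{-pl},\Lambda^{pl}]$. The blocks therefore form a Markov chain whose transition densities from any two states have ratio at least $\Lambda^{-4pl}$. Doeblin's coupling proves the claim. ∎

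**Lemma 3.** *Let $E_1,E_2$ be separated and $|J|\le lw$. If the constant $M$ in (9) is large enough, then uniformly in $v$*

$$
\frac{\langle Q_{E_1},Q_{E_2}\rangle_J}{\widetilde Q_{E_1}\widetilde Q_{E_2}}=1+B[1]+O(n^{-2}).
$$

*If also $A\in\mathrm{pa}(E_2)$, then*

$$
\frac{\langle Q_{E_1},GQ_{E_2}\rangle_J}{\widetilde Q_{E_1}\widetilde Q_{E_2}}=H_{E_2}+B[H_{E_2}]+O(n^{-2}).
$$

*Proof.* Let $\Phi_1=Q_{E_1}$, and let $\Phi_2$ be $Q_{E_2}$ or $GQ_{E_2}$. Put $\varphi_r(u)=\mathbb E[\Phi_r(v+\delta U)\mid U_J=u]$. The coefficients of $\varphi_r$ in the orthonormal Hermite basis are

$$
\hat\varphi_r(m)=\delta^{|m|}\,\partial^m\widetilde\Phi_r(v)/\sqrt{m!}.
$$

Parseval's identity gives $\langle\Phi_1,\Phi_2\rangle_J=\sum_m\hat\varphi_1(m)\hat\varphi_2(m)$. The terms with $|m|\le2M$ are the ones stated.

If $|m|>2M$, then by (7) we have $|m|-|m|_{E_r}\ge M$ for $r=1$ or $r=2$. Apply Parseval's identity to the derivatives of $\varphi_r$ in the coordinates outside $\mathrm{pa}(E_r)$. With norms taken under the Gaussian law,

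$$
\sum_{|m|-|m|_{E_r}\ge M}\hat\varphi_r(m)^2
\le\sum_{i_1,\dots,i_M\in J\setminus\mathrm{pa}(E_r)}\|\partial_{i_1}\cdots\partial_{i_M}\varphi_r\|_2^2
\le C_M(|J|\delta^2)^M\big(nC^{|J|}\widetilde Q_{E_r}\big)^2.
$$

The last step uses (5), (6) and $|G|\le n$. In the same way, $\|\varphi_r\|_2\le nC^{|J|}\widetilde Q_{E_r}$.

By Cauchy–Schwarz, the omitted terms contribute at most

$$
C_M\,n^2C^{2|J|}(|J|\delta^2)^{M/2}\,\widetilde Q_{E_1}\widetilde Q_{E_2}.
$$

Here $C^{2|J|}$ is at most a power of $n$ that does not depend on $M$. Choose $M$ large. ∎

**Lemma 4.** *For every set $F$ and every $m\ne0$, there is a convolution operator $\partial_\delta^m$, not depending on the model, with the following properties. Its norm is at most $C_m\delta^{-|m|_F-|m|/4}$, in the supremum norm and in every $L^1(\mu_P)$. For $F$-regular $\Phi$, we have $\partial_\delta^m\Phi=\partial^m\Phi+O(n^{-2})$ uniformly. In particular, for $F$-regular $\Phi$ and $\Phi'$,*

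$$
\|\partial^m(\Phi-\Phi')\|\le C_m\delta^{-|m|_F-|m|/4}\|\Phi-\Phi'\|+O(n^{-2}).
$$

*Proof.* Take a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,M''-1$. Convolve with it in each coordinate of $\mathrm{supp}(m)$. Use bandwidth $\delta^{5/4}$ for the coordinates in $\mathrm{pa}(F)$ and $\delta^{1/4}$ for the others. Then apply $\partial^m$.

The resulting convolution kernel has $L^1$ norm at most $C_m\delta^{-|m|_F-|m|/4}$. It shifts at most $|m|$ coordinates, each by at most one. The bound on $L^1(\mu_P)$ therefore follows from (6).

For $F$-regular $\Phi$, Taylor's theorem bounds the approximation error by $C\delta^{-|m|_F+M''/4}$. Choose $M''$ large. ∎
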